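# The Sample Complexity of Landscape Design for One-hidden-layer Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ge, Lee and Ma designed an objective $G$ for learning a one-hidden-layer network on Gaussian inputs. They proved that $G$ has no spurious local minima, and that its empirical version $\widehat G$ has a similar landscape after polynomially many samples. We determine the polynomial. For $d$ orthonormal ReLU neurons with unit output weights and $N$ samples, the following hold with high probability.

1. If $d^5\operatorname{polylog}d\le N\le cd^7$, then $\widehat G$ has exponentially many strict spurious local minima, throughout the range of its regularization parameters. At each of them, all neurons coincide and are nearly orthogonal to every true neuron.
2. If $N\ge Cd^7$, then every approximate local minimum is close to the ground truth.
3. The *global* minima are accurate as soon as $N\gg d^5$.

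For a general activation the two thresholds are $d^5\,\mathbb E[y^2]$ and $d^3\,\mathbb E[y^2]$. A good landscape therefore costs $d^2$ times as many samples as a good minimizer.

## 1 Introduction

One way to make a non-convex learning problem tractable is to replace its loss by one whose local minima are all correct. Ge, Lee and Ma [GLM18] did this for one-hidden-layer networks. Their design concerns the population risk, and a uniform convergence argument carries it over to finite samples.

How much of the resulting sample size is really needed? Uniform convergence cannot tell us, since a large error in the Hessian need not create a local minimum. We answer the question up to constant factors, by showing that

[a] sampling noise turns exponentially many saddle points of $G$ into strict local minima, and

[b] it does so until the sample size is within a constant factor of one that removes all bad local minima.

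There are two obstacles. First, any fixed one of these saddles is exponentially unlikely to be stabilized, so we must locate rare points among many dependent candidates. Second, the part of the noise that stabilizes a saddle has the same order as the part that destabilizes it, so the numerical constants matter.

### 1.1 Setup and known issues with finite samples

We observe $N$ independent samples from the model
$$x\sim\mathcal N(0,I_d),\qquad y=\sum_{i=1}^d a_i\,\sigma(\langle b_i^\star,x\rangle)+\xi .$$
The $b_i^\star$ are the rows of an orthogonal matrix $B^\star$, and $1\le a_i\le\kappa$. The noise $\xi$ is independent, centered and sub-Gaussian, and may be zero. The activation $\sigma$ is Lipschitz, and its normalized Hermite coefficients $\hat\sigma_k$ satisfy $\hat\sigma_4\neq0$.

Let $\mathcal H(x)$ be the symmetric 4-tensor with
$$\mathcal H(x)(u,u,u,u)=\tfrac1{\sqrt{24}}\left(\langle u,x\rangle^4-6\|u\|^2\langle u,x\rangle^2+3\|u\|^4\right),$$
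and put
$$\widehat T=\frac1{\hat\sigma_4N}\sum_{n=1}^Ny_n\mathcal H(x_n),\qquad T=\mathbb E\widehat T=\sum_ia_i(b_i^\star)^{\otimes4}.$$
For a symmetric tensor $W$ and a matrix $B$ with rows $b_1,\dots,b_d$, define
$$G_W(B)=\sum_{j\ne k}W(b_j,b_j,b_k,b_k)-\mu\sum_jW(b_j,b_j,b_j,b_j)+\lambda\sum_j(\|b_j\|^2-1)^2 .$$
Up to a positive factor, $G=G_T$ and $\widehat G=G_{\widehat T}$ are the objectives of [GLM18], with the estimators of their Section 4.3. Their parameters are our $12\mu$ and $\sqrt6|\hat\sigma_4|\lambda$.

Theorem 2.7 of [GLM18] says that approximate local minima of $\widehat G$ recover $B^\star$ once $N$ exceeds an unspecified polynomial. Their simulations needed much larger batches for $G$ than for the other losses they tried.

### 1.2 Our contributions

Let $V=\mathbb E[y^2]$. Our main result is that the polynomial in their theorem must be at least $cd^5V$ (Theorem 2.1). This holds for every activation as above, with equal output weights, and even if $\mu$ and $\lambda$ are tuned on the data.

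We match this with an upper bound of $Cd^5V$ (Theorem 2.2). We also show that the threshold for global minimization is $d^3V$ (Theorem 2.3). The orders of magnitude are as follows.

| | $V$ | Accurate global minima | Accurate local minima |
|---|---|---|---|
| $\hat\sigma_0\ne0$, such as ReLU | $d^2$ | $d^5$ | $d^7$ |
| Centered labels | $d$ | $d^4$ | $d^6$ |

### 1.3 Related work

The objective $G$ builds on the tensor decomposition objective of Ge, Huang, Jin and Yuan [GHJY15]. Gao et al. [GMOV19] extend it to other input distributions. Both [GLM18] and [GMOV19] give unspecified polynomial sample bounds, the former through the uniform convergence theorem of [MBM18]. We know of no earlier lower bound for this landscape.

Landscapes created by noise are often studied with the Kac–Rice formula [BMMN19, MBB26, MS26]. It gives the expected number of local minima, which does not by itself show that any exist. Kileel, Klock and Pereira [KKP21] show that perturbing a tensor can create spurious optima for a one-component objective. Wang, Díaz and Jiang [WDJ26] find spurious empirical minima in nonsmooth phase retrieval, where they are caused by kinks. Our objective is a polynomial, and our minima have positive definite Hessians.

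One step of our proof concerns states of a spin glass in which all local fields are large. Second moment arguments for such states with pair interactions appear in [DGZ23, MSS23], and first moment calculations for $p$-spin models in [MW26]. Rare minima with a spectral gap are studied in the physics literature in [FNR22]. We need a particular profile of local fields and prove its existence directly.

Testing coinciding neurons by splitting them goes back to Fukumizu and Amari [FA00]. Our passage from Gaussian noise to samples uses the smoothing and interpolation method of [Cha05, CCK13], with a truncation in the style of [ALPT10].

### 1.4 Notations

By rotation invariance we take $B^\star=I$. We abbreviate $W(u,u,u,u')$ as $W(u^3,u')$, and similarly for other repeated arguments. The norm $\|W\|$ is the maximum of $|W(u_1,u_2,u_3,u_4)|$ over unit vectors. We write $\mathbf 1$ for the all-ones vector and $\mathcal Q=\{\pm d^{-1/2}\}^d$. Set
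$$s=\frac{1}{|\hat\sigma_4|}\sqrt{\frac VN},\qquad \widehat T=T+s\Delta,\qquad \theta=sd^{3/2}.$$
Note that $\hat\sigma_4^2d\le V=O(d^2)$. Constants $c,C$ may depend on $\sigma$, $\kappa$ and the law of $\xi$. "With high probability" (w.h.p.) means with probability tending to 1 as $d\to\infty$.

## 2 Main Results

### 2.1 Spurious local minima up to $d^5V$ samples

Call $B$ *collapsed* if all its rows are equal. Two matrices are *equivalent* if they differ by a permutation and sign changes of the rows.

**Theorem 2.1.** *Suppose all $a_i=1$ and*
$$d^3V\log^{40}d\ \le\ N\ \le\ \frac{d^5V}{(600\,\hat\sigma_4)^2}.$$
*Then w.h.p., simultaneously for all $\mu\in[0,1]$ and $\lambda\ge1$, the function $\widehat G$ has at least $e^{d/10}$ inequivalent collapsed critical points $B$ with the following properties.*

1. *The Hessian $\nabla^2\widehat G(B)$ is positive definite.*
2. *The common row $b$ satisfies $|\langle b,b_i^\star\rangle|\le2\|b\|/\sqrt d$ for every $i$.*
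3. *$\widehat G(B)\ge d/3$, whereas $\widehat G(B^\star)\le o(d)$.*

For ReLU we have $V=d^2/(2\pi)+\Theta(d)$ and $\hat\sigma_4^2=1/(48\pi)$. The theorem then covers $d^5\log^{40}d\le N\le d^7/15000$. Subtracting the mean from the labels replaces $\sigma$ by $\sigma-\hat\sigma_0$, which saves only one factor of $d$.

### 2.2 A matching upper bound

Let $\rho_i=(1-\mu a_i/\lambda)^{-1/2}$. The minima of $G$ found in [GLM18] have rows $\pm\rho_ib_i^\star$.

**Theorem 2.2.** *Fix $0<\mu\le1/(100\kappa)$. There are constants $c,C$, depending also on $\mu$, such that the following holds w.h.p. when $N\ge Cd^5V$ and $\lambda\ge100\kappa$. If*
$$\|\nabla\widehat G(B)\|_F\le\varepsilon\le c/d\quad\text{and}\quad\nabla^2\widehat G(B)\succeq-(c/d)I,$$
*then, up to equivalence, $\|b_i-\rho_ib_i^\star\|\le C(\varepsilon+\sqrt{d^3V/N})$ for all $i$.*

Thus, for equal weights, the sample size beyond which all local minima are accurate is $\Theta(d^5V)$, with no logarithmic gap.

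### 2.3 Global minima need fewer samples

**Theorem 2.3.** *Suppose all $a_i=1$, and fix $\mu\in(0,1]$ and $\lambda\ge2$. The following hold w.h.p., with constants depending also on $\mu$ and $\lambda$.*

1. *If $N\ge Cd^3V$, then $\widehat G$ attains its infimum. Up to equivalence, every global minimum satisfies $\frac1d\sum_i\|b_i-\rho_ib_i^\star\|^2\le C\sqrt{d^3V/N}$.*
2. *If $d^{7/2}\le N\le cd^3V$, then $\widehat G$ is unbounded below.*

We prove Theorem 2.1 in Sections 4 and 5, and Theorems 2.2 and 2.3 in Appendices B and C.

## 3 Overview: Collapse and Its Analysis

This section gives motivation only.

### 3.1 Which saddle points are the most fragile?

Each $v\in\mathcal Q$ gives a collapsed saddle of $G$, whose rows are a multiple of $v$. One escapes it by splitting the rows apart, and the negative curvature in these directions is of order $1/d$.

At a collapsed point, the errors in the $d-1$ terms that couple one row to the others are identical, so they add up. Each has size $s\sqrt d$. Their total competes with the curvature when $sd^{3/2}\approx1/d$, that is, when $N\approx d^5V$.

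### 3.2 Why does noise stabilize some of them?

The noise contributes to the splitting directions a positive multiple of
$$\operatorname{diag}(w)+\tfrac2{\sqrt d}\,\Delta(v,v,\cdot,\cdot),\qquad w_i=-2\operatorname{sign}(v_i)\,\Delta(v^3,e_i).\tag{3.1}$$
The *local fields* $w_i$ resemble standard Gaussians, and the second term resembles a Wigner matrix of constant norm. We need (3.1) to be positive definite on $v^\perp$, which is more than positivity of all the $w_i$.

We look for $v$ whose local fields are distributed like $1/2$ plus a Rayleigh variable. This profile makes (3.1) positive definite. Its probability is about $e^{-0.576d}$, and there are about $e^{0.693d}$ candidates. A second moment argument shows that such $v$ exist when the noise is Gaussian. We then move from $v$ to a true critical point, controlling every coordinate, and transfer the conclusion to samples.

## 4 Analytic Formulas for the Hessian and the Noise

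### 4.1 Basics on Gaussian space

We use four standard facts.

**(F1) Hypercontractivity** [Jan97]. Let $g,g'$ be jointly Gaussian standard vectors whose cross-covariance has operator norm at most $\varrho$. Then $\mathbb E f(g)f'(g')\le\|f\|_{1+\varrho}\|f'\|_{1+\varrho}$. Also $\|p\|_k\le k^2\|p\|_2$ for $k\ge2$ and polynomials $p$ of degree at most 4.

**(F2) Sudakov–Fernique** [Cha05]. If Gaussian processes $X,Y$ have equal means and $\operatorname{Var}(X_u-X_{u'})\le\operatorname{Var}(Y_u-Y_{u'})$ for all $u,u'$, then $\mathbb E\sup X\le\mathbb E\sup Y$.

**(F3) Concentration** [Led01]. Condition a standard Gaussian vector on a convex set of positive measure. Every $L$-Lipschitz function $f$ on that set satisfies $\mathbb P(|f-\mathbb Ef|>t)\le2e^{-t^2/(2L^2)}$.

**(F4) Hoeffding's inequality** [Hoe63]. Take $n$ draws without replacement from numbers in an interval of length $K$. Their sum deviates from its mean by $t$ with probability at most $2e^{-2t^2/(nK^2)}$.

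### 4.2 The Hessian at a collapsed point

Define the matrix $M_W(z)=W(z,z,\cdot,\cdot)-I/d$.

**Lemma 4.1.** *Let $d\ge9$, $\mu\in[0,1]$, $\lambda\ge1$ and $\|z\|\ge1/2$. Suppose $W(z^3,\cdot)=z/d$ and*
$$(d-3-3\mu)\,u^\top M_W(z)u>2(1+\mu)/d\quad\text{for all unit }u\perp z.\tag{4.1}$$
*Then for some $t>0$, the collapsed matrix with rows $tz$ is a critical point of $G_W$ with positive definite Hessian. Its value is $d\lambda p/(\lambda+p)$, where $p=(d-1-\mu)/(d\|z\|^2)$.*

*Proof.* The gradient in each row is $4tz\,[(d-1-\mu)t^2/d+\lambda(t^2\|z\|^2-1)]$. It vanishes when $t^2\|z\|^2=\lambda/(\lambda+p)$, which gives the stated value.

Perturb row $j$ by $u_j$, and let $\bar u=\sum_ju_j$ and $M=M_W(z)$. Using the equation for $t$, the second-order term of $G_W$ is
$$4t^2\,\bar u^\top(M+I/d)\bar u+2t^2\sum_j\Big[(d-3-3\mu)u_j^\top Mu_j-\tfrac{2(1+\mu)}d\|u_j\|^2+2\lambda\langle z,u_j\rangle^2\Big].$$
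Since $Mz=0$, condition (4.1) gives $M\succeq0$, so the first term is nonnegative. Each bracket splits over $z^\perp$ and the span of $z$. It is positive definite on the former by (4.1), and on the latter because $2\lambda\|z\|^2>4/d$. ∎

We will twice use the following consequence of the Courant–Fischer theorem, for symmetric $M$, $z\neq0$ and $\tau>0$:
$$\text{if }Mz=0\text{ and }M\succeq\tau I\text{ on some hyperplane, then }M\succeq\tau I\text{ on }z^\perp.\tag{4.2}$$

### 4.3 The covariance of the sampling error

Until the end of Section 5, all $a_i=1$. The next lemma says that $\Delta$ is nearly isotropic, apart from an excess in the direction $\mathbf 1$.

**Lemma 4.2.** *There is $\delta=O(d^{-1/2})$ such that every symmetric tensor $A$ satisfies*
$$(1-\delta)\|A\|_F^2\le\operatorname{Var}\langle\Delta,A\rangle\le C\|A\|_F^2 .$$
*If $A$ is the symmetrized product of four unit vectors, then*
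$$\operatorname{Var}\langle\Delta,A\rangle\le\|A\|_F^2+\tfrac8d\|A(\mathbf 1,\cdot,\cdot,\cdot)\|_F^2+O(d^{-1/2}).$$

*Proof.* Norms of functions in this proof are $L^2$ norms. Let $p=\langle\mathcal H(x),A\rangle$. It has Hermite degree exactly 4 and norm $\|A\|_F$, and $\operatorname{Var}\langle\Delta,A\rangle=\operatorname{Var}(yp)/V$.

Let $f_i=\sigma(x_i)-\hat\sigma_0$ have variance $\varsigma^2$, so that $V=(\mathbb Ey)^2+d\varsigma^2+\mathbb E\xi^2$. Write $\mathbb E_i$ for integration over $x_i$. Then $\sum_if_ip=p^++p^-+p^0$, where
$$p^+=\sum_if_i\,\mathbb E_ip,\qquad p^-=\sum_i\mathbb E_i(f_ip),\qquad p^0=\sum_i(1-\mathbb E_i)\big(f_i(1-\mathbb E_i)p\big).$$
Split $p=\sum_{|S|\le4}p_S$ according to the set $S$ of variables appearing in each Hermite monomial. The map $p\mapsto p^0$ preserves these orthogonal classes, and only the indices $i\in S$ act on $p_S$. Hölder's inequality and (F1) therefore give $\|p^0\|=O(\|p\|)$. The same splitting gives
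$$\sum_i\|\mathbb E_ip\|^2=(d-O(1))\|p\|^2,\qquad\sum_i\|\mathbb E_i(f_ip)\|^2\le4\varsigma^2\|p\|^2 .$$
In particular $\|p^-\|^2=O(d\|p\|^2)$. For $i\ne j$ we have $\langle f_i\mathbb E_ip,f_j\mathbb E_jp\rangle=\langle\mathbb E_i(f_ip),\mathbb E_j(f_jp)\rangle$. Hence
$$\|p^+\|^2=(d\varsigma^2+O(1))\|p\|^2+\|p^-\|^2.$$
The functions $p^-,p,p^+$ are orthogonal, since their Hermite degrees are at most 3, exactly 4, and at least 5. Consequently
$$\mathbb E(yp)^2=(V+O(\sqrt V))\|p\|^2+2\|p^-\|^2 .$$
Also $|\mathbb E(yp)|=|\mathbb Ep^-|\le\|p^-\|$. This proves the first claim.

For the second claim, Gaussian integration by parts gives
$$p^-=\sum_{k=1}^4\frac{\hat\sigma_k}{\sqrt{k!}}\sum_i\mathbb E_i\partial_i^kp.$$
Deleting the $\mathbb E_i$ changes this by $O(\|p\|)$. Indeed, each monomial of $\sum_i(1-\mathbb E_i)\partial_i^kp$ arises from at most three indices $i$, and $\sum_i\|\partial_i^kp\|^2=O(\|p\|^2)$.

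For a product tensor $A$ and $k\ge2$, we have $\|\sum_i\partial_i^kp\|=O(1)$, because the entrywise product of two or more unit vectors has $\ell_1$ norm at most 1. For $k=1$ the norm equals $2\|A(\mathbf 1,\cdot,\cdot,\cdot)\|_F$. The claim follows from $\hat\sigma_1^2d\le V$. ∎

We also need a uniform bound on the error. For a tuple $\mathbf u$ of four unit vectors, let
$$Y_n(\mathbf u)=\operatorname{sign}(\hat\sigma_4)\,y_n\mathcal H(x_n)(\mathbf u)/\sqrt V,$$
so that $\Delta(\mathbf u)=N^{-1/2}\sum_n(Y_n-\mathbb EY_n)$. Let $\bar Y_n$ be $Y_n$ clipped to $[-L,L]$, where $L=\log^4N$, and define $\bar\Delta(\mathbf u)$ from the $\bar Y_n$ in the same way.

**Lemma 4.3.** *Let $N\ge d^{7/2}$, and allow any $a_i\in[1,\kappa]$. For large $d$ we have $\|Y_n-\bar Y_n\|_{L^2}\le N^{-10}$. Moreover, w.h.p.,*
$$\sup_{\mathbf u}|\Delta(\mathbf u)-\bar\Delta(\mathbf u)|\le Cd^2\sqrt{(\log N)/N}\qquad\text{and}\qquad\|\Delta\|\le C\sqrt d .$$

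The proof is in Appendix A.

## 5 Landscape of the Empirical Risk $\widehat G$

Let $\Gamma$ be the centered Gaussian tensor with the same covariance as $\Delta$. By Lemma 4.2 we can write
$$\Gamma=\sqrt{1-\delta}\,Z+R,$$
where $Z$ and $R$ are independent symmetric Gaussian tensors and $\operatorname{Var}\langle Z,A\rangle=\|A\|_F^2$ for symmetric $A$. For symmetrized products of unit vectors,
$$\operatorname{Var}\langle R,A\rangle\le\tfrac8d\|A(\mathbf 1,\cdot,\cdot,\cdot)\|_F^2+O(d^{-1/2}).\tag{5.1}$$
Both laws are invariant under permutations of the coordinates.

### 5.1 Step 1: Sign vectors with large local fields

For $v\in\mathcal Q$, put $w(v)_i=-2\operatorname{sign}(v_i)Z(v^3,e_i)$. If $q=\langle v,v'\rangle$ and $\tau_i=\operatorname{sign}(v_iv_i')$, then
$$\operatorname{Cov}(w(v),w(v'))=q^3\operatorname{diag}(\tau)+\tfrac{3q^2}d\tau\tau^\top.\tag{5.2}$$

Let $\omega$ have the Rayleigh density $\omega e^{-\omega^2/2}$ on $(0,\infty)$. With $\gamma_{\rm E}$ denoting Euler's constant,
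$$\mathbb E\omega=\mathbb E\omega^{-1}=\gamma:=\sqrt{\pi/2},\qquad\mathbb E\log\omega=\ell:=(\log2-\gamma_{\rm E})/2 .$$
The variance of $\omega$ is $2-\pi/2$, and its entropy is $1-\ell$.

Fix a large absolute constant $K$ and let $\eta=K^{-3}$. Let $\mathcal A$ be the set of $w\in\mathbb R^d$ for which the numbers $\omega_i=w_i-1/2$ satisfy
$$e^{-K}\le\omega_i\le K,\qquad\Big|\tfrac1d\sum\omega_i-\gamma\Big|\le\eta,\qquad\tfrac1d\sum\log\omega_i\ge\ell-\eta,\qquad\tfrac1d\sum\omega_i^{-1}\le\gamma+\eta .$$
This set is convex and permutation invariant.

**Proposition 5.1.** *Let $X=\#\{v\in\mathcal Q:w(v)\in\mathcal A\}$. Then $\mathbb EX\ge e^{0.115d}$ for large $d$, and $X/\mathbb EX\to1$ in probability.*

*Proof.* Constants in this proof do not depend on $K$. Put
$$\alpha_0=\tfrac18(\gamma+\tfrac12)^2=0.3842\ldots,\qquad\alpha_1=\ell+\tfrac12\log2\pi-\tfrac\pi4=0.1915\ldots$$

**First moment.** Let $P=\mathbb P(w(v)\in\mathcal A)$, and let $\bar w$ be the average of the $w_i$. By (5.2), the density of $w(v)$ is
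$$\tfrac12(2\pi)^{-d/2}\exp\Big(-\tfrac12\sum_i(w_i-\bar w)^2-\tfrac d8\bar w^2\Big).$$
Change measure to independent Rayleigh variables $\omega_i$ conditioned on $[e^{-K},K]$. The conditioning changes each of the moments above, and the entropy, by $O(e^{-K})\ll\eta$. The law of large numbers then gives
$$P\ge e^{-d(\alpha_0+\alpha_1+\eta)}.\tag{5.3}$$
Since $\log2-\alpha_0-\alpha_1>0.117$, the first claim follows.

**Coordinates for a pair.** Fix $v,v'$ with $|q|<1$. Let $P_q$ be the probability that both $w=w(v)$ and $w'=w(v')$ lie in $\mathcal A$. Decompose
$$w=\frac{2m}{\sqrt d}\mathbf 1+t\,\frac{\tau-q\mathbf 1}{\sqrt{d(1-q^2)}}+r,\qquad r\perp\mathbf 1,\tau,$$
and decompose $w'$ likewise. By (5.2), $(m,t,r)$ is standard Gaussian, and $(r,r')$ is independent of $(m,t,m',t')$. The cross-covariance of $r$ and $r'$ has norm $\varrho=|q|^3$. That of $(m,t)$ and $(m',t')$ is
$$J=\begin{pmatrix}q^4&2q^3\sqrt{1-q^2}\\2q^3\sqrt{1-q^2}&3q^2-4q^4\end{pmatrix}.$$
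On $\mathcal A$ we have $m>0$ and $(2\alpha_0-\eta)d\le m^2\le d$. Set $q_0=c_0/K$ for a small absolute constant $c_0$.

**Overlaps $|q|\le q_0$.** Compare the law of $(m,t,m',t')$ with that of four independent standard Gaussians. The density ratio is at most
$$\det(I-J^2)^{-1/2}\exp\big((m,t)J(I-J^2)^{-1}(m',t')^\top\big).$$
When $w,w'\in\mathcal A$, this is at most $\exp(Cq^4d+Cq^2(t^2+t'^2))$. Here we used $2|q^3mt'|\le q^4m^2+q^2t'^2$. Under the comparison law, apply (F1) to the function $1_{\mathcal A}e^{Cq^2t^2}$. This gives
$$P_q\le e^{Cq^4d}\,P^{2/(1+\varrho)}\;\mathbb E\big[e^{2Cq^2t^2}\mid w\in\mathcal A\big]^2 .$$
Given $w\in\mathcal A$, the coordinates of $w$ are exchangeable, and
$$t=\frac{2}{\sqrt{d(1-q^2)}}\sum_{i:\tau_i=1}(w_i-\bar w).$$
So (F4) bounds the conditional probability that $|t|>u$ by $2e^{-u^2/(4K^2)}$. Since $P\ge e^{-d}$, we obtain
$$P_q/P^2\le(1+CK^2q^2)\,e^{C|q|^3d}.$$
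For a uniformly random pair $v,v'$, the right side tends to 1 in probability. On $|q|\le q_0$ it is at most $2e^{dq^2/8}$, which is bounded in $L^2$. These overlaps therefore contribute at most $1+o(1)$ to $\mathbb EX^2/(\mathbb EX)^2$.

**Overlaps $q_0<|q|<1$.** We first show that, for all $m$ and $t$,
$$\mathbb P(w\in\mathcal A\mid m,t)\le e^{-d(\alpha_1-3\eta)}.\tag{5.4}$$
Given $m$ and $t$, we have $\omega_i=c_i+r_i$, where $c_i$ is constant on each of the two blocks $\{i:\tau_i=\pm1\}$. We may assume $\frac1d\sum c_i\le\gamma+\eta$, since otherwise the probability is zero. Markov's inequality bounds it by $e^{-d(\ell-\eta)}\mathbb E\prod_i(c_i+r_i)_+$.

Complete $r$ to a standard Gaussian vector $g\in\mathbb R^d$ by adding independent block means. With probability at least $1/10$, both means lie between zero and one standard deviation. In that case $g\ge r$ entrywise and $\sum g_i\le2\sqrt d$. Hence
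$$\mathbb E\prod_i(c_i+r_i)_+\le10e^{2\gamma\sqrt d}\prod_i\mathbb E\big[(c_i+g_i)_+e^{-\gamma g_i}\big]=10e^{2\gamma\sqrt d}\prod_ie^{\pi/4}\,\Psi(c_i-\gamma),$$
where $\Psi(u)=\mathbb E(u+g_1)_+$. The function $\Psi$ is log-concave, with $\Psi(0)=(2\pi)^{-1/2}$ and $(\log\Psi)'(0)=\gamma$. Thus $\Psi(u)\le(2\pi)^{-1/2}e^{\gamma u}$, and (5.4) follows.

Now apply (F1) to $(r,r')$, and the Gaussian tail bound to $m+m'$. This yields
$$P_q\le\exp\Big(-d\,\frac{2\alpha_0-\eta}{1+q^4}-d\,\frac{2\alpha_1-6\eta}{1+|q|^3}\Big).$$
By (5.3), $P_q/P^2\le e^{d(\psi(q)+9\eta)}$, where
$$\psi(q)=0.77\,\frac{q^4}{1+q^4}+0.384\,\frac{|q|^3}{1+|q|^3}.$$
The fraction of pairs with overlap $q$ is at most $e^{-dI(q)}$, where
$$I(q)=\sum_{k\ge1}\frac{q^{2k}}{2k(2k-1)}\ge\frac{q^2}2+\frac{q^4}{12}+\frac{q^6}{30}.$$
Put $u=q^2$. We have $|q|/(1+|q|^3)\le2^{2/3}/3<0.53$. The function $u/(1+u^2)$ is concave on $[0,1]$, so it lies below its tangent $0.3456+0.1792u$ at $u=3/4$. Thus $\psi(q)\le q^2(0.4697+0.138u)$, and
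$$I(q)-\psi(q)\ge q^2\,(0.0303-0.0547u+u^2/30)\ge0.007q^2 .$$
For large $K$ we have $0.007q_0^2>9\eta$. These overlaps therefore contribute $o(1)$.

Finally, $q=\pm1$ contributes at most $2/\mathbb EX$. Chebyshev's inequality completes the proof. ∎

From now on, constants may depend on $K$. Call $v\in\mathcal Q$ *balanced* if $|\langle v,\mathbf 1\rangle|\le d^{1/4}$. All but an $o(1)$ fraction of $\mathcal Q$ is balanced. Write $\mathbb P_v$ for the law conditioned on $w(v)\in\mathcal A$.

**Corollary 5.2.** *Suppose $\mathbb P_v(\mathcal E_v)\to1$ uniformly over balanced $v$. Then w.h.p. at least $e^{0.11d}$ of the events $\mathcal E_v$ occur.*

*Proof.* Consider the vectors counted by $X$ that are unbalanced or for which $\mathcal E_v$ fails. Their expected number is $o(\mathbb EX)$. Apply Markov's inequality and Proposition 5.1. ∎

### 5.2 Step 2: From local fields to stable critical points

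We first verify that the chosen profile makes the Gaussian version of (3.1) positive definite.

**Lemma 5.3.** *Let $v$ be balanced and $w=w(v)$. With $\mathbb P_v$-probability $1-o(1)$:*

1. *$\max_i|2\operatorname{sign}(v_i)\Gamma(v^3,e_i)+w_i|=o(1)$;*
2. *$\operatorname{diag}(w)+\frac2{\sqrt d}\Gamma(v,v,\cdot,\cdot)\succeq0.043\,I$ on $v^\perp$.*

*Proof.* Both $R$ and the restriction of $Z(v,v,\cdot,\cdot)$ to $v^\perp$ are independent of $w$, so we may fix $w\in\mathcal A$. By (5.1), each $R(v^3,e_i)$ has variance $O(d^{-1/2})$. This gives part 1.

Let $h$ be the unit vector along the projection of $\mathbf 1$ onto $v^\perp$, so that $\|h-\mathbf 1/\sqrt d\|=o(1)$. For unit $u\perp v,h$, inequality (5.1) gives
$$\operatorname{Var}R(v,v,u,u)=O(d^{-1/2}),\qquad\operatorname{Var}R(v,v,h,u)\le\tfrac8d\cdot\tfrac d{48}+o(1).$$
Also $\operatorname{Var}R(v,v,h,h)=O(1)$. By a net argument, w.h.p. and uniformly over unit $u\perp v$,
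$$\tfrac2{\sqrt d}R(v,v,u,u)=2\langle h,u\rangle\langle\zeta,u\rangle+o(1).$$
Here $\zeta$ is the projection of $\frac2{\sqrt d}R(v,v,h,\cdot)$ onto $\{v,h\}^\perp$. It is Gaussian with covariance at most $\frac{2+o(1)}{3d}I$.

Let $\Omega=\operatorname{diag}(\omega_i)$. It suffices to show that w.h.p. the quantity
$$\Lambda=\max_{u\perp v,\ \|u\|=1}\Big[-\tfrac{2\sqrt{1-\delta}}{\sqrt d}Z(v,v,u,u)-2\langle h,u\rangle\langle\zeta,u\rangle-u^\top\Omega u\Big]$$
is at most $0.456$. The process $Z(v,v,u,u)$ has covariance $\langle u,u'\rangle^2/6$. So the increments of the first term have variance at most $\frac4{3d}\|u-u'\|^2$. By (F2), conditionally on $\zeta$, we may bound $\mathbb E\Lambda$ by replacing that term with $2\langle g,u\rangle$, where $g\sim\mathcal N(0,\frac1{3d}I)$.

Put $t=\langle h,u\rangle\in[-1,1]$ and $\gamma'=\gamma+\eta$. After the replacement, the bracket equals
$$2\langle g-t\zeta+th/\gamma',u\rangle-u^\top\Omega u-2t^2/\gamma'\ \le\ \|g-t\zeta+th/\gamma'\|^2_{\Omega^{-1}}-2t^2/\gamma'.$$
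We have $\|\Omega^{-1}\|\le e^K$ and $\operatorname{tr}\Omega^{-1}\le\gamma'd$. In the inner product given by $\Omega^{-1}$, the vectors $g,\zeta,h$ are therefore orthogonal with squared norms at most $\gamma'/3$, $2\gamma'/3$ and $\gamma'$, up to errors that are $o(1)$ in $L^1$. So w.h.p.
$$\mathbb E[\Lambda\mid\zeta]\le\max_{|t|\le1}\Big[\frac{\gamma'}3+t^2\Big(\frac{2\gamma'}3-\frac1{\gamma'}\Big)\Big]+o(1)=\gamma'-\frac1{\gamma'}+o(1).$$
Finally, $\gamma-1/\gamma=0.4554\ldots$, and by (F3) the fluctuations of $\Lambda$ given $\zeta$ are $O(d^{-1/2})$. ∎

The true critical point is displaced from $v$, and the displacement might spoil a few local fields. The convexity of $\mathcal A$ lets us rule this out.

**Lemma 5.4.** *Let $v$ be balanced, $\theta\le1/\log d$ and $W=T+s\Gamma$. With $\mathbb P_v$-probability $1-o(1)$, there is $z$ such that*
$$\max_i|z_i/v_i-1|=o(1),\qquad W(z^3,\cdot)=z/d,\qquad M_W(z)\succeq0.02\,s\sqrt d\,I\ \text{ on }z^\perp .$$

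*Proof.* For large $C$, a net argument gives $\mathbb P(\|\Gamma\|>C\sqrt d)\le e^{-d}=o(P)$. We may therefore condition also on the convex event $\|\Gamma\|\le C\sqrt d$.

Let $\phi:\mathbb R\to[0.9,1.1]$ be the inverse of $t\mapsto t^3-t$ on $[0.9,1.1]$, extended by constants. It is 1-Lipschitz and $\phi(0)=1$. On the box $\{z:z_i/v_i\in[0.9,1.1]\}$, the map
$$z\mapsto\Big(v_i\,\phi\big(-ds\,\Gamma(z^3,e_i)/v_i\big)\Big)_{i\le d}$$
is a Euclidean contraction with constant $O(\theta)$. Its fixed point $z=z(\Gamma)$ satisfies
$$\|z-v\|\le C\theta,\qquad\|z(\Gamma)-z(\Gamma')\|\le Cds\,\|\Gamma-\Gamma'\|_F .$$

Let $D_i=\Gamma(z^3,e_i)-\Gamma(v^3,e_i)$. These bounds show that $\sum_iD_i^2\le C\theta^2d$, and that each $D_i$ is $C\theta$-Lipschitz in $\Gamma$.

The conditional law is invariant under permutations fixing $v$, and each sign occurs at least $d/3$ times in $v$. Hence $\mathbb ED_i^2\le C\theta^2$ for every $i$. The pair $(Z,R)$ is the image of a standard Gaussian vector under a linear map of norm $O(1)$, and we have conditioned on a convex set. So (F3) gives, w.h.p.,
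$$\max_i|D_i|\le C\theta\sqrt{\log d}=o(1).$$

By Lemma 5.3(1), all arguments of $\phi$ at the fixed point are $O(\theta)$. Thus $z_i/v_i=1+O(\theta)$, and the fixed point equation reads $z_i^3+s\Gamma(z^3,e_i)=z_i/d$. Dividing by $z_i$ gives $z_i^2-1/d=\frac{s\sqrt d}2(w_i+o(1))$. Therefore
$$M_W(z)=\tfrac{s\sqrt d}2\Big(\operatorname{diag}(w)+\tfrac2{\sqrt d}\Gamma(v,v,\cdot,\cdot)+o(1)\Big)$$
in operator norm. Apply Lemma 5.3(2) and (4.2). ∎

### 5.3 Step 3: From Gaussian noise to samples

A *test* is a function $A\mapsto\alpha+\alpha'A(\mathbf u)$ of a tensor $A$, where $\mathbf u$ is a tuple of unit vectors and $|\alpha'|\le b$. For each $v\in\mathcal Q$, let the *score* $S_v$ be a maximum of minima of finitely many deterministic tests.

**Lemma 5.5.** *Suppose there are $e^{O(d\log d)}$ tests in total. Suppose also that $b=O(1)$, $d^{7/2}\le N\le d^8$ and $b\,d^2\log^{18}d=o(\sqrt N)$. If w.h.p. $S_v(\Gamma)\ge1.9$ for at least $e^{0.11d}$ vectors $v$, then w.h.p. $S_v(\Delta)\ge1$ for at least $2e^{d/10}$ vectors $v$.*

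*Proof.* Let $\beta=d\log^2d$. Replace each maximum by $\beta^{-1}\log\sum e^{\beta(\cdot)}$, and each minimum by $-\beta^{-1}\log\sum e^{-\beta(\cdot)}$. The resulting scores $\tilde S_v$ are within $o(1)$ of $S_v$. Define
$$F=\log\sum_v\big(1+e^{-\beta(\tilde S_v-3/2)}\big)^{-1},\qquad f=\chi(F/d),$$
where $\chi$ is a fixed smooth step rising from 0 at $0.105$ to 1 at $0.108$. The hypothesis gives $\mathbb Ef(\Gamma)\to1$.

Regard $f$ as a function of the test values. Up to affine changes, $F$ is a composition of four log-sum-exp maps. By the chain rule, the partial derivatives of $f$ of order $k\le3$ have absolute sum at most $C\beta^k/d$.

The centered vector of test values of $\bar\Delta$ is a sum $\sum_nX_n$ of independent vectors with $\|X_n\|_\infty\le2bL/\sqrt N$. Let $X^{\rm G}$ be the corresponding vector for $\Gamma$, and absorb the constant terms into $f$. Put $U_t=\sqrt t\sum_nX_n+\sqrt{1-t}\,X^{\rm G}$. Gaussian integration by parts gives
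$$\frac d{dt}\mathbb Ef(U_t)=\frac1{2\sqrt t}\sum_n\mathbb E\langle\nabla f(U_t),X_n\rangle-\frac12\mathbb E\langle\nabla^2f(U_t),\operatorname{Cov}X^{\rm G}\rangle .$$
Expand $\nabla f$ about $U_t-\sqrt tX_n$, which is independent of $X_n$. The $n$-th expectation becomes
$$\sqrt t\,\mathbb E\langle\nabla^2f(U_t),\operatorname{Cov}X_n\rangle+O\Big(t\,\frac{\beta^3}d\Big(\frac{bL}{\sqrt N}\Big)^3\Big).$$
By Lemma 4.3, $\sum_n\operatorname{Cov}X_n$ and $\operatorname{Cov}X^{\rm G}$ agree entrywise up to $O(N^{-10})$. Hence
$$|\mathbb Ef(\bar\Delta)-\mathbb Ef(\Gamma)|\le Cb^3d^2\log^{18}d/\sqrt N+o(1)=o(1).$$

So w.h.p. $F(\bar\Delta)\ge0.105d$. The vectors with $\tilde S_v<1.4$ contribute at most $2^de^{-\beta/10}\le1$ to $e^F$. Thus at least $e^{0.105d}-1$ vectors have $\tilde S_v(\bar\Delta)\ge1.4$. By Lemma 4.3, replacing $\bar\Delta$ with $\Delta$ changes every test by $o(1)$. ∎

### 5.4 Proof of Theorem 2.1

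The assumptions give $s\ge600d^{-5/2}$, $\theta=O(\log^{-20}d)$ and $cd^4\log^{40}d\le N\le d^8$.

For each $v$, let $z$ range over a $d^{-10}$-net of the box $\{z:z_i/v_i\in[0.99,1.01]\}$. Writing $W=T+sA$, attach to $z$ the tests
$$2-\frac{10^4}s\big\langle W(z^3,\cdot)-z/d,\ u\big\rangle\qquad\text{and}\qquad\frac{100}{s\sqrt d}\,u'^\top M_W(z)u' .$$
Here $u$ ranges over a $1/2$-net of the unit sphere, and $u'$ over a $d^{-10}$-net of the unit sphere of $z^\perp$. These tests have $b=O(1)$. Let $S_v$ be the maximum over $z$ of the minimum of its tests.

Rounding the point of Lemma 5.4 to the net gives $S_v(\Gamma)\ge2-o(1)$. So Corollary 5.2 and Lemma 5.5 apply. W.h.p., for at least $2e^{d/10}$ vectors $v$, some $z$ in the corresponding box satisfies
$$\|\widehat T(z^3,\cdot)-z/d\|\le2\cdot10^{-4}s,\qquad M_{\widehat T}(z)\succeq0.009\,s\sqrt d\,I\ \text{ on }z^\perp .$$

We now correct $z$ to an exact solution. By Lemma 4.3, $\|\widehat T-T\|=O(\theta/d)=o(1/d)$. Hence $\frac14\widehat T(z^4)-\frac1{2d}\|z\|^2$ has Hessian at least $I/d$ on the larger box $z_i/v_i\in[0.9,1.1]$. That box contains the ball of radius $0.09/\sqrt d$ about $z$, and $ds=o(d^{-1/2})$. So this function has a critical point $z'$ with $\|z'-z\|\le4\cdot10^{-4}ds$. Then $\widehat T(z'^3,\cdot)=z'/d$, and
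$$\|M_{\widehat T}(z')-M_{\widehat T}(z)\|\le\frac{2.2+o(1)}{\sqrt d}\|z'-z\|\le0.001\,s\sqrt d .$$

By (4.2), the eigenvalues of $M_{\widehat T}(z')$ on $z'^\perp$ are at least $0.008\,s\sqrt d\ge4.8/d^2$. This implies (4.1) for all $\mu\in[0,1]$ once $d>36$. Lemma 4.1 now gives a collapsed critical point with positive definite Hessian for every $\lambda\ge1$.

Since $z_i'/v_i\in[0.9,1.1]$, property 2 holds. For the same reason $p\ge1/2$, so the value is at least $d/3$. On the other hand, $\widehat G(I)\le d^2\|\widehat T-T\|=o(d)$. Finally, $z'$ has the signs of $v$, so only $v$ and $-v$ can give equivalent points. ∎

## 6 Conclusion

We have shown that the designed objective of [GLM18] needs $\Theta(d^5V)$ samples for its local minima to be accurate, although its global minima need only order $d^3V$. The gap is caused by points at which the neurons collapse. Appendix D shows that the same points can become local minima with infinite data, if the input variance is too large by a factor of $1+2/d^2$.

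Our lower bound concerns this family of objectives. It does not say that randomly initialized gradient descent reaches the spurious minima, and the sample size at which that algorithm succeeds remains open. It would also be interesting to know whether a penalty on the inner products between rows closes the gap.

## A Concentration of the Empirical Tensor

*Proof of Lemma 4.3.* The noiseless label is $O(\sqrt d)$-Lipschitz in $x$, so $\|y\|_k\le C\sqrt{kV}$. By (F1), $\|Y_n\|_k\le Ck^{5/2}$. Hence $\mathbb P(|Y_n|>t)\le Ce^{-ct^{2/5}}$, which gives the first claim.

W.h.p., $\max_n|y_n|\le C\sqrt{V\log N}$. The standard bound on the norm of a Gaussian matrix, with a union bound over subsets, also gives w.h.p.
$$\sum_{n\in S}\langle u,x_n\rangle^2\le C_1(d+|S|\log N)\qquad\text{for all }S\subseteq[N]\text{ and all unit }u .$$
Take $S_u=\{n:\langle u,x_n\rangle^2\ge2C_1\log N\}$. The sum of squares over $S_u$ is then at most $2C_1d$, so the sum of fourth powers is $O(d^2)$.

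We have $|Y_n(\mathbf u)|\le C\sqrt{\log N}\,(1+\max_l\langle u_l,x_n\rangle^4)$. If $|Y_n|>L$, then $n\in S_{u_l}$ for the maximizing $l$. Therefore $\sum_n|Y_n-\bar Y_n|\le Cd^2\sqrt{\log N}$, which gives the second claim.

Finally, $\|\Delta\|$ is at most twice the maximum of $|\Delta(\mathbf u)|$ over a net of size $e^{O(d)}$. On that net, Bernstein's inequality gives $|\bar\Delta(\mathbf u)|\le C(\sqrt d+Ld/\sqrt N)$ w.h.p. The third claim follows because $N\ge d^{7/2}$. ∎

## B Landscape above the Threshold

Theorem 2.2 follows from Lemma 4.3 and the next proposition. We use the row-by-row approach of [GLM18, Section 5]. Their Lemma 5.2 tolerates gradient errors of order $d^{-3/2}$, which would lead to $d^6V$ samples. To reach the threshold we must tolerate errors of order $1/d$.

**Proposition B.1.** *Let $0<\mu\le1/(100\kappa)$ and $\lambda\ge100\kappa$, and let $d$ be large. There is $c=c(\kappa,\mu)>0$ such that, if*
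$$\|W-T\|\le c/d^2,\qquad\|\nabla G_W(B)\|_F\le\varepsilon\le c/d,\qquad\nabla^2G_W(B)\succeq-(c/d)I,$$
*then up to equivalence $\|b_i-\rho_ie_i\|\le C(\varepsilon+d\|W-T\|)$ for all $i$.*

*Proof.* Suppose the longest row has squared norm $n\ge1$. Its inner product with its own gradient is at least $4\lambda(n-1)n-0.08n^2$. Hence $n\le1.01$.

Fix a row $b=b_j$, with coordinates $b(i)$. Put $p_i=a_i\sum_{k\ne j}b_k(i)^2$ and $r=\lambda(1-\|b\|^2)$. Replacing $W$ by $T$ changes the gradient and Hessian in this row by $O(d\|W-T\|)$. So for some $\varepsilon'=O(\varepsilon+d\|W-T\|)$ and $\tau=O(c/d)$ with $\varepsilon'\le\tau$,
$$\zeta_i:=(p_i-r-\mu a_ib(i)^2)\,b(i)\quad\text{satisfies}\quad\|\zeta\|\le\varepsilon',\tag{B.1}$$
$$\operatorname{diag}(p_i-r-3\mu a_ib(i)^2)\succeq-\tau I\quad\text{on }b^\perp.\tag{B.2}$$
The average of the $p_i$ is at most $1.01\kappa$, so two indices have $p_i\le4\kappa$. Testing (B.2) in their span gives $r\le4\kappa+\tau$. Thus $\|b\|^2\ge0.95$.

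**Each row has one large coordinate.** Call $i$ *large* if $\mu b(i)^2>\tau$ and $|\zeta_i|\le\mu|b(i)|^3$. For such $i$, the diagonal entry in (B.2) is $\zeta_i/b(i)-2\mu a_ib(i)^2<-\tau$. So at most one index is large. By Hölder's inequality, the other coordinates have total squared mass at most
$$d\tau/\mu+\sum_i(|\zeta_i|/\mu)^{2/3}\le d\tau/\mu+(d\tau/\mu)^{2/3}\le1/(100\kappa),$$
if $c$ is small. Hence exactly one index $\pi=\pi(j)$ is large, and $b(\pi)^2\ge0.94$. Call it the *home* of the row, and call the other coordinates its *tail*. By (B.1), $|r-p_\pi|\le0.02$.

**Every column is loaded.** We claim that $a_i\sum_kb_k(i)^2\ge0.9$ for all $i$. This is clear if the homes are distinct. Otherwise, take a row that shares its home, so that $r\ge0.92$. For $i\ne\pi$, testing (B.2) on $b(\pi)e_i-b(i)e_\pi$ gives $p_i\ge r-2\tau$. This proves the claim.

**The homes are distinct.** Call a row *crowded* if $r\ge1/2$. Let $H$ be the number of crowded rows, and let $U$ be the total squared mass of all tails.

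For any row and any $i\ne\pi$, the claim gives $p_i\ge0.89$. By (B.1), an uncrowded row therefore has a tail of norm at most $3\varepsilon'$. Consequently
$$U\le H/(100\kappa)+9d\tau^2 .$$
Suppose $m$ columns are not homes, and $H'$ crowded rows are alone in their homes. At most $2m$ rows share a home, so $H\le2m+H'$. Tails put mass at least $0.9/\kappa$ on each of the $m$ columns, and at least $0.48/\kappa$ on each of the $H'$ homes. Hence
$$H\le3\kappa U\le0.03H+27\kappa d\tau^2.$$
This forces $H=0$. A row that shares its home is crowded, so the homes are distinct.

All tails now have norm at most $3\varepsilon'$, and $p_\pi\le9\kappa d\varepsilon'^2=O(\varepsilon')$. Equation (B.1) at $\pi$ then gives $b(\pi)^2=\rho_\pi^2+O(\varepsilon')$. ∎

## C Global Minima

*Proof of Theorem 2.3.* **Part 1.** Let $\rho$ be the common value of the $\rho_i$. Up to an additive constant, $G(B)=\Pi(B)+\sum_j\Phi(b_j)$, where
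$$\Pi(B)=\sum_i\sum_{j\ne k}b_j(i)^2b_k(i)^2,\qquad\Phi(b)=\mu(\|b\|^4-\|b\|_4^4)+(\lambda-\mu)(\|b\|^2-\rho^2)^2 .$$
Both are nonnegative and vanish at $B=\rho I$. We have $\|b\|^4\le C(1+\Phi(b))$. Since $\|b\|_4^4\le\|b\|^2\|b\|_\infty^2$, we also have $\Phi(b)\ge c\min_{i,\pm}\|b\pm\rho e_i\|^2$.

By Lemma 4.3,
$$|\widehat G-G|\le ds\|\Delta\|\sum_j\|b_j\|^4\le C\theta\Big(d+\sum_j\Phi(b_j)\Big).$$
For small $\theta$, the function $\widehat G$ is therefore coercive. Comparison with $\rho I$ shows that each global minimum has $\Pi+\sum_j\Phi(b_j)\le C\theta d$.

It follows that all but $O(\theta d)$ rows lie within $0.1$ of some $\pm\rho e_i$. Among these, each row that shares its index $i$ with another contributes at least $1/2$ to $\Pi$. So all but $O(\theta d)$ rows are matched to distinct indices. Matching the rest arbitrarily gives total squared error $O(\theta d)$.

**Part 2.** Use the single test $S_v(A)=-2.5\,A(v^4)/\sqrt d$, for which $b=O(d^{-1/2})$. By Lemma 5.3(1), $S_v(\Gamma)=1.25\,\bar w+o(1)\ge2$ with $\mathbb P_v$-probability $1-o(1)$. By Corollary 5.2 and Lemma 5.5, w.h.p. some $v\in\mathcal Q$ has $\Delta(v^4)\le-0.4\sqrt d$.

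Along the collapsed matrices with rows $tv$, the coefficient of $t^4$ in $\widehat G$ is then at most
$$d\big[(d-1-\mu)(1-0.4\theta)/d+\lambda\big].$$
This is negative when $\theta\ge3(\lambda+1)$ and $d$ is large. ∎

## D Spurious Local Minima from a Misspecified Variance

The collapse criterion also gives an explicit example with infinite data.

**Proposition D.1.** *Let $\sigma$ be ReLU, all $a_i=1$, $\mu\in[0,1]$, $\lambda\ge1$ and $d\ge16$. Suppose $x\sim\mathcal N(0,(1+\epsilon)I)$ with $2/d^2\le\epsilon\le1/(8d)$. Then the population objective $G_W$, where $W=\mathbb E[y\mathcal H(x)]/\hat\sigma_4$, has at least $2^{d-1}$ inequivalent strict spurious local minima.*

*Proof.* The unnormalized Hermite polynomials satisfy
$$H_4(\sqrt{1+\epsilon}\,t)=(1+\epsilon)^2H_4(t)+6\epsilon(1+\epsilon)H_2(t)+3\epsilon^2 .$$
For ReLU, $\hat\sigma_0=\sqrt2\,\hat\sigma_2=-\sqrt{24}\,\hat\sigma_4$. Hence
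$$W(u^4)=(1+\epsilon)^{5/2}\big(\|u\|_4^4-\nu\|u\|^4\big),\qquad\nu=\frac{6\epsilon}{1+\epsilon}+\frac{3d\epsilon^2}{(1+\epsilon)^2}\in\Big(\frac6{d^2},\frac1d\Big).$$
For $v\in\mathcal Q$, put $z=(1+\epsilon)^{-5/4}(1-d\nu)^{-1/2}v$. Then $W(z^3,\cdot)=z/d$, and $M_W(z)=\frac{2\nu}{3(1-d\nu)}I$ on $z^\perp$. Condition (4.1) reduces to $\nu>3(1+\mu)/d^2$, which holds. Lemma 4.1 gives a strict local minimum of positive value for each $v$, whereas $G_W(I)<0$. ∎
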